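\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,enumitem,amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Real}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\sH}{\mathrm{H}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title[Minimal Null-Control Time]{The Minimal Null-Control Time for an Evolutionary Equation of Changing Type}
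\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimal time for pointwise null-controllability, in the sense of Buchinger and Seifert, of one-dimensional heat conduction whose relaxation time is a power, with exponent greater than $2$, of the distance to an interior point. The control acts on an end interval away from that point. For the relaxation time $|x|^\beta$, the waves behind the point have to make $\lceil 1/\sin(\pi/\beta)\rceil$ round trips, although one round trip suffices for unique continuation. If the exponent is larger on the side of the control, no finite time suffices. On $(-1,1)$, the equations converge to the heat equation as $\beta\to\infty$, while their minimal times converge to $4/\pi$.
\end{abstract}

\maketitle

\section{Introduction}

Picard's evolutionary equations \cite{Picard,STW} include the systems
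\[
(\partial_{t,\nu}M_0+M_1+A)U=F,
\]
where $A$ is skew-selfadjoint and $M_0,M_1$ are bounded. Since $M_0$ need not be invertible, one equation can be hyperbolic in some places and parabolic in others; see, e.g., \cite{FTW}. Buchinger and Seifert \cite{BS} introduced pointwise null-controllability for this class. They characterised it, for each time $T$, by a range inclusion, and asked for a corresponding observability inequality \cite[Theorem~4.9 and Open Problem~4.10]{BS}.

For the classical one-dimensional examples much more is known, because the admissible times can be read off from $M_0$. The heat equation is null-controllable in any time. The wave equation is null-controllable as soon as every characteristic has reached the control region. We show by a sharp lower bound that such a description does not extend to equations of changing type. It fails by an arbitrarily large factor, even if the coefficients are polynomials and the type changes at a single point.

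Let $\Omega\coloneqq(-\ell,L)$ and $\Omega_0\coloneqq(x_0,L)$, where $\ell>0$ and $0<x_0<L$. We consider heat conduction with Cattaneo's law,
\begin{equation}\label{eq:system}
\partial_t\vartheta+\partial_xq=\mathbf 1_{\Omega_0}G,\qquad
m\,\partial_tq+q+\partial_x\vartheta=0,\qquad q|_{\partial\Omega}=0,
\end{equation}
and with the relaxation time
\begin{equation}\label{eq:m}
m(x)\coloneqq\begin{cases}\kappa_1|x|^{\beta_1},&x\leq0,\\ \kappa_2x^{\beta_2},&x\geq0,\end{cases}
\qquad\kappa_1,\kappa_2>0,\quad\beta_1,\beta_2>2.
\end{equation}
For $m=0$ this would be the controlled heat equation of \cite[Example~4.6]{BS}. With \eqref{eq:m}, the system is parabolic at $x=0$ and hyperbolic elsewhere. Its travel times are
\[
\tau(x)\coloneqq\int_{-\ell}^x\sqrt{m(y)}\dd y,\qquad\tau_1\coloneqq\tau(0),\qquad\tau_2\coloneqq\tau(x_0)-\tau(0).
\]
Unique continuation from $\Omega_0$ holds for $T>2(\tau_1+\tau_2)$. We prove that the infimum of the times of pointwise null-controllability is
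\begin{equation}\label{eq:Tstar}
T_*\coloneqq\max\{2N\tau_1+\tau_2,\ 2(\tau_1+\tau_2)\},
\end{equation}
where
\begin{equation}\label{eq:N}
N\coloneqq\begin{cases}
\Big\lfloor\dfrac{1}{2\sin(\pi/\beta_1)}\Big\rfloor+1,&\beta_2<\beta_1,\\[3mm]
\Big\lceil\dfrac{1+(\kappa_1/\kappa_2)^{1/\beta_1}}{2\sin(\pi/\beta_1)}\Big\rceil,&\beta_2=\beta_1,\\[3mm]
\infty,&\beta_2>\beta_1.
\end{cases}
\end{equation}
The lower bound persists for initial values with any finite number of derivatives. For $m=|x|^\beta$ we obtain $N=\lceil1/\sin(\pi/\beta)\rceil$. If moreover $\Omega=(-1,1)$ and $\beta\to\infty$, the travel times tend to $0$ and the solution operators converge strongly to that of the heat equation, but $T_*\to4/\pi$.

The heuristic reason for \eqref{eq:N} is as follows. Let $m=|x|^\beta$. A wave of high frequency that meets the origin is almost entirely absorbed. If the fraction $\eta$ of its amplitude is transmitted, then about $\eta^{\sin(\pi/\beta)}$ is reflected. The control reaches the region behind the origin only with strength $\eta$. It therefore has to wait until repeated reflections have reduced the waves there to that size.

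The closest earlier result we know is due to Zhang and Zuazua \cite{ZZ}. They couple a wave equation and a heat equation on adjacent intervals. Null-controllability holds from the wave side after the time given by the characteristics, and fails from the heat side. Travel times also govern parabolic-transport systems on the torus \cite{BKL} and weakly degenerate wave equations \cite{Gueye}. For a constant relaxation time tending to zero, uniform null-controllability was proved in \cite{LZZ}. Minimal times that come from a competition between dissipation and weak observation are known for parabolic problems \cite{Dolecki,ABGT,BCG}. We are not aware of an earlier example in which this competition selects an integer number of round trips.

Our controls are obtained by waiting until a boundary trace is of Gevrey class, cutting it off, and solving the equation sideways. This idea goes back to \cite{Jones,Littman}; see also \cite{MRR}. The removal of one control component follows the idea of fictitious controls, cf.\ \cite{CL}. The special solutions we use are those of the anharmonic oscillator \cite{Sibuya,DT}.

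Section~\ref{sec:prelim} fixes the setting and collects tools from complex analysis. In Section~\ref{sec:waves} we compute reflection and transmission at the origin. Section~\ref{sec:control} contains the two bounds for the minimal time, the main theorem, and examples.

\section{Preliminaries}\label{sec:prelim}

We write $f\lesssim g$ if $|f|\leq C|g|$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constant $C$ may change from line to line. The Laplace transform in time is $\widehat f(z)\coloneqq\int_\R\e^{-zt}f(t)\dd t$.

\subsection{The Evolutionary Equation}

On $\HH\coloneqq\Lt(\Omega)^2$ let
\[
M_0\coloneqq\begin{pmatrix}1&0\\0&m\end{pmatrix},\quad
M_1\coloneqq\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
A\coloneqq\begin{pmatrix}0&\partial_x\\\partial_x&0\end{pmatrix},\quad
\dom(A)\coloneqq\sH^1(\Omega)\times\sH^1_0(\Omega).
\]
Define $B\colon\Lt(\Omega_0)\to\HH$ by $BG\coloneqq(\mathbf 1_{\Omega_0}G,0)$. For $\nu>0$, the space $\Lt_\nu(\R,\HH)$ consists of those $f$ for which $\e^{-\nu t}f$ is square integrable. We have $\Real(zM_0+M_1)\geq\min\{\nu,1\}$ for $\Real z\geq\nu$. By Picard's theorem \cite[Theorem~6.2.1]{STW},
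\[
\widehat{S_\nu f}(z)=(zM_0+M_1+A)^{-1}\widehat f(z)\qquad(\Real z=\nu)
\]
defines a bounded causal solution operator on $\Lt_\nu(\R,\HH)$, and the operators for different $\nu$ agree on common arguments.

Let $U_0\in\dom(A)$ and $G\in\Lt_\nu(\R,\Lt(\Omega_0))$ with $\spt G\subseteq[0,\infty)$. By \cite[Theorem~4.7]{BS}, the solution of \eqref{eq:system} with initial value $U_0$ is
\[
U=(\vartheta,q)=S_\nu(BG+\delta_0M_0U_0)\in\Lt_\nu(\R,\HH).
\]
It is supported in $[0,\infty)$, and there $M_0U$ is locally of class $\sH^1$ with values in $\sH^{-1}(A)\coloneqq\dom(A)'$.

\subsection{Pointwise Null-Controllability}

\begin{definition}[{cf.\ \cite[Definition~4.8]{BS}}]
We say that $U_0\in\dom(A)$ is \emph{steered to zero in time $T$} by $G$ if $M_0U(T)=0$. If such a $G$ exists for every $U_0\in\dom(A)$, then \eqref{eq:system} is \emph{pointwise null-controllable} in time $T$.
\end{definition}

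\begin{lemma}\label{lem:rest}
If $G$ steers $U_0$ to zero in time $T$, then the solution with control $\mathbf 1_{[0,T]}G$ is supported in $[0,T]$.
\end{lemma}

\begin{proof}
By causality and continuity, the new solution $U$ still satisfies $M_0U(T)=0$. Hence $V\coloneqq\mathbf 1_{(T,\infty)}U$ solves the homogeneous equation on $\R$, with values in $\sH^{-1}(A)$. So $\widehat V(z)$ lies in $\dom(A)$ and in the kernel of $zM_0+M_1+A$ for $\Real z>\nu$. Thus $V=0$.
\end{proof}

Consequently, these notions do not depend on $\nu$ and persist when $T$ increases. From now on $\nu=1$.

\subsection{Tools from Complex Analysis}

We use three classical facts.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} Let $f$ be holomorphic and of exponential type on a closed sector of opening less than $\pi$. If $f$ is bounded on both edges, it is bounded. If it has finite limits at infinity along both edges, they coincide \cite[\S5.6]{Titchmarsh}.
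\item\label{C2} Let $f\neq0$ be entire and of exponential type, and set $k(\alpha)\coloneqq\limsup_{r\to\infty}r^{-1}\log|f(r\e^{\iu\alpha})|$. Then $k(\alpha)+k(\alpha+\pi)\geq0$ \cite[Chapter~5]{Boas}.
\item\label{C3} Let $f$ be holomorphic and zero-free on a simply connected domain, and let $S'=f^{1/2}$. Fix a curve tending to infinity. Then $Y''=fY$ has a solution $Y=f^{-1/4}\e^{-S}(1+\epsilon)$ with the following property. If $\xi$ is joined to infinity by a path which ultimately follows that curve, on which $\Real S$ is nondecreasing, and on which $\mathcal V\coloneqq\int|f^{-1/4}(f^{-1/4})''|\,|\mathrm d\xi|$ is finite, then $|\epsilon|$ and $|f^{-1/2}\epsilon'|$ are at most $\e^{\mathcal V}-1$ at $\xi$ \cite[Chapter~6, Theorem~11.1]{Olver}.
\end{enumerate}
We also need a variant of the Paley--Wiener theorem.

\begin{lemma}\label{lem:PW}
Let $X$ be a Hilbert space, $u\in\Lt_1(\R,X)$ and $s\geq0$. Let $P\colon\C\to X$ be entire with $\|P(z)\|\lesssim\exp(s|\Real z|+C|z|^{1/2})$.
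\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\widehat u=\widehat hP$ on $\Real z=1$, where $h\in\Lt_1(\R)$ is supported in $[t_1,\infty)$, then $\spt u\subseteq[t_1-s,\infty)$.
\item If $\widehat u=P$ on $\Real z=1$, then $\spt u\subseteq(-\infty,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta>0$. In case (i), $\exp((t_1-s)z-\eta z^{3/4})\widehat hP$ lies in the Hardy space of $\{\Real z>1\}$. In case (ii), $\exp(sz-\eta(2-z)^{3/4})P$ lies in the Hardy space of $\{\Real z<1\}$. Apply the Paley--Wiener theorem and let $\eta\to0$, using dominated convergence on $\Real z=1$.
\end{proof}

\section{Waves at the Change of Type}\label{sec:waves}

\subsection{The Transformed Equation}

We regard $m$ as a function on $\R$ and study, for $V=(V_1,V_2)$,
\begin{equation}\label{eq:ode}
zV_1+V_2'=f_1,\qquad(zm+1)V_2+V_1'=f_2.
\end{equation}
For $z\neq0$, the homogeneous solutions are the pairs $(-\psi'/z,\psi)$ with
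\begin{equation}\label{eq:scalar}
\psi''=(z^2m+z)\psi.
\end{equation}
Let $\Phi(z,\cdot)$ be the homogeneous solution with $\Phi(z,-\ell)=(1,0)$. It is entire in $z$.

Every solution of \eqref{eq:ode} satisfies the energy identity
\begin{equation}\label{eq:energy}
\bigl(\Real V_1\overline{V_2}\bigr)'+\Real z\,(|V_1|^2+m|V_2|^2)+|V_2|^2=\Real(f_1\overline{V_1}+f_2\overline{V_2}).
\end{equation}
Put $[V,W]\coloneqq V_1W_2-V_2W_1$ and $(f\,|\,W)\coloneqq\int_{-\ell}^{x_0}(f_1W_1-f_2W_2)\dd x$. Suppose that $V$ solves \eqref{eq:ode} with $V_2(-\ell)=0$ and that $W$ is a homogeneous solution. Integrating $[V,W]'=f_2W_2-f_1W_1$ gives
\begin{equation}\label{eq:green}
V_1(-\ell)\,W_2(-\ell)=(f\,|\,W)+[V,W](x_0).
\end{equation}

\begin{lemma}\label{lem:growth}
For all $z\in\C$ and $x,y\in\overline\Omega$, every homogeneous solution satisfies
\[
|V(x)|\leq C\exp\bigl(|\tau(x)-\tau(y)|\,|\Real z|+C|z|^{1/2}\bigr)|V(y)|.
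\]
On a compact interval not containing $0$, the term $C|z|^{1/2}$ can be omitted.
\end{lemma}

\begin{proof}
Let $\eta\coloneqq(1+|z|)^{-1/2}$, $n\coloneqq\sqrt m+\eta$ and $r_\pm\coloneqq V_1\pm nV_2$. Then
\[
r_\pm'=\mp znr_\pm+\bigl(z(n^2-m)-1\pm n'\bigr)V_2.
\]
Here $n'$ is bounded, $0\leq n^2-m\leq2\eta n$, and $2n|V_2|\leq|r_+|+|r_-|$. So the last term is at most $C(|z|\eta+\eta^{-1})(|r_+|+|r_-|)$ in modulus. Gronwall's inequality for $|r_+|^2+|r_-|^2$ proves the first claim. For the second, take $\eta=0$.
\end{proof}

\subsection{Outgoing and Incoming Solutions}

In this subsection $m(x)=\kappa x^\beta$ on $[0,\infty)$, with $\kappa>0$ and $\beta>2$. We set
\begin{equation}\label{eq:constants}
\sigma(x)\coloneqq\int_0^x\sqrt{m(y)}\dd y,\qquad\gamma\coloneqq\frac12-\frac1\beta,\qquad
a\coloneqq\kappa^{-1/\beta}\int_0^\infty\bigl(\sqrt{1+s^\beta}-s^{\beta/2}\bigr)\dd s\in(0,\infty).
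\end{equation}

\begin{lemma}\label{lem:psi}
Equation \eqref{eq:scalar} has solutions $\psi^+(z,\cdot)$ for $|\arg z|\leq3\pi/4$ and $\psi^-(z,\cdot)$ for $\pi/4\leq\arg z\leq3\pi/4$, holomorphic in $z\neq0$, with the following behaviour as $|z|\to\infty$ in these sectors.
\begin{enumerate}[label=\normalfont(\roman*)]
\item Uniformly on compact subsets of $(0,\infty)$,
\[
\psi^\pm\asymp\e^{\mp z\sigma(x)},\qquad\partial_x\psi^\pm=\mp z\sqrt m\,\psi^\pm\,(1+o(1)).
\]
\item At $x=0$,
\[
\psi^+\asymp z^{1/4}\exp(az^\gamma),\qquad
\psi^-\asymp z^{1/4}\exp(a\e^{2\pi\iu/\beta}z^\gamma),\qquad
\partial_x\psi^\pm=-z^{1/2}\psi^\pm\,(1+o(1)).
\]
\end{enumerate}
Moreover, $\psi^+$ is real for $z>0$. For $\Real z>0$ it is not identically zero, and $\psi^+$ and $\partial_x\psi^+$ decay exponentially as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $p\coloneqq1+\beta/2$. For $\Lambda\in\C$ we consider $Y''=fY$ with $f(\xi)\coloneqq\xi^\beta+\Lambda$, on the Riemann surface of $\log\xi$. The values of a solution and of its derivative at $0$ do not depend on the ray of approach, because the Volterra series started at $0$ converges uniformly on bounded sectors. Put
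\[
v\coloneqq\xi^p/p,\qquad I(\xi)\coloneqq\int_\xi^\infty\bigl(f(s)^{1/2}-s^{\beta/2}\bigr)\dd s,\qquad S\coloneqq v-I.
\]
Let $Y(\xi,\Lambda)$ be the solution given by \ref{C3} for the positive axis. It is characterised by $Y\sim\xi^{-\beta/4}\e^{-v}$ as $\xi\to+\infty$. It is entire in $\Lambda$, since its construction by successive approximation is locally uniform in $\Lambda$. We need two estimates for it.

First, let $|\arg v|\leq3\pi/4$, and let $|v|$ and $|\xi|^\beta/|\Lambda|$ be large. We use the path $v+s$, $s\geq0$, which we bend far to the right, at an angle of $\pi/4$, so that it joins the positive axis. We have $|v+s|\gtrsim|v|+s$. Since $\mathrm dS=(1+\Lambda\xi^{-\beta})^{1/2}\dd v$, the function $\Real S$ increases along the path. The integrand of $\mathcal V$ is $O(|v|^{-2})\,|\mathrm dv|$. Therefore
\begin{equation}\label{eq:outer}
Y=f^{-1/4}\e^{-v+I}\bigl(1+O(|v|^{-1})\bigr),\quad
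Y'=-f^{1/2}Y\bigl(1+O(|v|^{-1})\bigr),\quad
I\lesssim|\Lambda|\,|\xi|^{1-\beta/2}.
\end{equation}

Second, let $\Lambda\to\infty$ with $|\arg\Lambda|\leq\pi-\delta$. On the positive axis we have $\Real f^{1/2}>0$ and $|f|\gtrsim\xi^\beta+|\Lambda|$. The substitution $\xi=|\Lambda|^{1/\beta}s$ shows that $\mathcal V=O(|\Lambda|^{-p/\beta})$ for the whole axis. By scaling and analytic continuation, $I(0)=\kappa^{1/\beta}a\Lambda^{p/\beta}$. As $f'(0)=0$, we obtain
\begin{equation}\label{eq:inner}
Y(0,\Lambda)=\Lambda^{-1/4}\exp(\kappa^{1/\beta}a\Lambda^{p/\beta})(1+o(1)),\qquad
Y'(0,\Lambda)=-\Lambda^{1/2}Y(0,\Lambda)(1+o(1)).
\end{equation}

Now let $\zeta_+\coloneqq\sqrt\kappa\,z$ and $\zeta_-\coloneqq\e^{-\iu\pi}\sqrt\kappa\,z$, so that $|\arg\zeta_\pm|\leq3\pi/4$. Define
\[
\Lambda_\pm\coloneqq z\zeta_\pm^{-2/p},\qquad
\psi^\pm(z,x)\coloneqq\zeta_\pm^{\beta/(4p)}\,Y(\zeta_\pm^{1/p}x,\Lambda_\pm).
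\]
These functions solve \eqref{eq:scalar}. For $\xi=\zeta_\pm^{1/p}x$ we have
\[
v=\pm z\sigma(x),\qquad|\xi|^\beta/|\Lambda_\pm|=|z|m(x),\qquad|\Lambda_\pm|\,|\xi|^{1-\beta/2}=\kappa^{-1/2}x^{1-\beta/2}.
\]
Hence \eqref{eq:outer} yields (i) and the decay as $x\to\infty$.

Finally, $\arg\Lambda_+=(1-2/p)\arg z$ and $\arg\Lambda_-=(1-2/p)\arg z+2\pi/p$. Since $p>2$, both stay in a compact subset of $(-\pi,\pi)$. Furthermore,
\[
\kappa^{1/\beta}\Lambda_+^{p/\beta}=z^\gamma,\quad
\kappa^{1/\beta}\Lambda_-^{p/\beta}=\e^{2\pi\iu/\beta}z^\gamma,\quad
\zeta_\pm^{1/p}\Lambda_\pm^{1/2}=z^{1/2},\quad
\zeta_\pm^{\beta/(4p)}\Lambda_\pm^{-1/4}\asymp z^{1/4}.
\]
So (ii) follows from \eqref{eq:inner}.
\end{proof}

\subsection{Reflection and Transmission}

We return to \eqref{eq:m}. For $i\in\{1,2\}$, let $\psi_i^\pm,\gamma_i,a_i$ be the objects belonging to $(\kappa_i,\beta_i)$. Note that $0<\gamma_i<1/2$. For a sufficiently large $R$ we use the regions
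\[
\mathcal S\coloneqq\{z:|z|\geq R,\ \pi/4\leq\arg z\leq3\pi/4\},\qquad
\Sigma\coloneqq\{1+\iu R+r\e^{\iu\alpha}:r\geq0,\ \pi/2\leq\alpha\leq3\pi/4\}\subseteq\mathcal S.
\]
We call the two edges of $\Sigma$ the vertical and the slanted edge.

Let $\Psi^\pm(z,\cdot)$ be the homogeneous solution of \eqref{eq:ode} on $\R$ whose second component equals $\psi_2^\pm$ on $[0,\infty)$. For $z\in\mathcal S$, the Wronskian of $\psi_1^+$ and $\psi_1^-$ is $\asymp z$ by Lemma~\ref{lem:psi}(i). So we can write
\[
\Psi_2^\pm(z,x)=c^\pm_{\mathrm{in}}(z)\psi_1^-(z,|x|)+c^\pm_{\mathrm{out}}(z)\psi_1^+(z,|x|)\qquad(x\leq0).
\]
At the origin, the logarithmic derivative of the left-hand side with respect to $|x|$ is $z^{1/2}(1+o(1))$. Those of $\psi_1^+$ and $\psi_1^-$ are both $-z^{1/2}(1+o(1))$. Hence no cancellation occurs when we compute the coefficients from Wronskians, and
\begin{equation}\label{eq:coeff}
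c^\pm_{\mathrm{in}}\asymp z^{-1/2}\psi_1^+(z,0)\psi_2^\pm(z,0),\qquad
c^\pm_{\mathrm{out}}\asymp z^{-1/2}\psi_1^-(z,0)\psi_2^\pm(z,0).
\end{equation}
In particular, all four coefficients have modulus $\exp(O(|z|^{1/2}))$.

Set $\Delta(z)\coloneqq\Psi_2^+(z,-\ell)=[\Phi,\Psi^+]$. On $\mathcal S$ we factorise
\[
\Delta=\Delta_0(1-\rho),\qquad\Delta_0\coloneqq c^+_{\mathrm{in}}\psi_1^-(z,\ell),\qquad
\rho\coloneqq-c^+_{\mathrm{out}}\psi_1^+(z,\ell)/\Delta_0.
\]
The factor $\rho$ describes one round trip in $(-\ell,0)$. By \eqref{eq:coeff} and Lemma~\ref{lem:psi},
\begin{equation}\label{eq:rho}
\Delta_0\asymp\exp(\tau_1z+a_1z^{\gamma_1}+a_2z^{\gamma_2}),\qquad
\rho\asymp\exp\bigl(-2\tau_1z-a_1(1-\e^{2\pi\iu/\beta_1})z^{\gamma_1}\bigr).
\end{equation}
Let $V^\pm$ be the homogeneous solutions on $[-\ell,0]$ with second components $\psi_1^\pm(z,|x|)/\psi_1^\pm(z,\ell)$. Then
\begin{equation}\label{eq:V}
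\Psi^+/\Delta_0=V^--\rho V^+,\qquad V_1^\pm(x)\asymp V_2^\pm(x)\asymp\e^{\pm z\tau(x)},
\end{equation}
for $z\in\mathcal S$, uniformly on compact subsets of $[-\ell,0)$.

The loss in transmission is measured by the weight
\[
w(\lambda)\coloneqq\exp(b_1|\lambda|^{\gamma_1}+b_2|\lambda|^{\gamma_2}),\qquad b_i\coloneqq a_i\cos(\pi\gamma_i/2).
\]

\begin{lemma}\label{lem:line}
The function $\Delta$ has no zeros in $\{\Real z>0\}$. For $z=1+\iu\lambda$ the following hold.
\begin{enumerate}[label=\normalfont(\roman*)]
\item As $\lambda\to+\infty$, $\rho(z)$ decays faster than every power of $\lambda$. If $0\leq j<N$ is an integer, then $|\rho(z)|^jw(\lambda)$ grows faster than every power. If $N<\infty$, then $|\rho(z)|^Nw(\lambda)$ remains bounded.
\item For $\lambda\in\R$ and fixed $x>0$, we have $\Delta(z)\asymp w(\lambda)$ and $\|\Phi(z,\cdot)\|_{\Lt(-\ell,x)}\lesssim w(\lambda)$.
\end{enumerate}
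\end{lemma}

\begin{proof}
If $\Delta(z)=0$ and $\Real z>0$, integrating \eqref{eq:energy} for $\Psi^+$ over $(-\ell,\infty)$ gives $\Psi^+=0$, which is false.

(i) We have $z^{\gamma_i}=\e^{\iu\pi\gamma_i/2}\lambda^{\gamma_i}+o(1)$. Since $\pi\gamma_1/2+\pi/\beta_1=\pi/2-\pi\gamma_1/2$,
\[
\cos\frac{\pi\gamma_1}2-\cos\Bigl(\frac{\pi\gamma_1}2+\frac{2\pi}{\beta_1}\Bigr)
=2\sin\Bigl(\frac{\pi\gamma_1}2+\frac\pi{\beta_1}\Bigr)\sin\frac\pi{\beta_1}
=2\cos\frac{\pi\gamma_1}2\,\sin\frac\pi{\beta_1}.
\]
Thus \eqref{eq:rho} gives $\rho\asymp\exp(-2b_1\sin(\pi/\beta_1)\lambda^{\gamma_1})$, and
\[
\log\bigl(|\rho|^jw\bigr)=\bigl(1-2j\sin(\pi/\beta_1)\bigr)b_1\lambda^{\gamma_1}+b_2\lambda^{\gamma_2}+O(1).
\]
If $\beta_1=\beta_2$, then $b_2/b_1=(\kappa_1/\kappa_2)^{1/\beta_1}$. The claims now follow in each of the three cases of \eqref{eq:N}.

(ii) By continuity and complex conjugation it suffices to consider $\lambda\to+\infty$. Then $\Delta\asymp w$ by \eqref{eq:rho} and (i). At the point $x$ we have $\Psi_2^+\asymp1$ and $\Psi_1^+/\Psi_2^+=\sqrt{m(x)}+o(1)$. Also, by \eqref{eq:energy},
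\[
\Real\bigl(\Phi_1\overline{\Phi_2}\bigr)(x)\leq-\|\Phi\|^2_{\Lt(-\ell,x)}\leq0.
\]
Hence $|\Delta|\asymp|\Phi_1(x)-(\sqrt{m(x)}+o(1))\Phi_2(x)|\gtrsim|\Phi(x)|\geq\|\Phi\|_{\Lt(-\ell,x)}$.
\end{proof}

We enlarge $R$ so that $|\rho|\leq1/2$ on the vertical edge of $\Sigma$. Both bounds for the minimal time rest on the following identity, valid for any $e_0,e_1$ and any integer $j\geq0$:
\begin{equation}\label{eq:series}
\frac{e_0+\rho e_1}{1-\rho}=H_j+\rho^{j+1}\,\frac{e_0+e_1}{1-\rho},\qquad
H_j\coloneqq\sum_{i=0}^j\rho^ie_0+\sum_{i=1}^j\rho^ie_1.
\end{equation}

\section{Control Theory for the Equation of Changing Type}\label{sec:control}

\subsection{Unique Continuation}

The $\nu$-adjoint system of \cite[Section~3]{BS} is governed by $-\partial_tM_0+M_1-A$. Reversing time and the sign of $q$ turns it into \eqref{eq:system} with $G=0$. So the next statement applies to the $\nu$-adjoint system as well.

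\begin{proposition}\label{prop:uc}
Let $T>2(\tau_1+\tau_2)$, and let $U=(\vartheta,q)\in\Lt((0,T)\times\Omega)^2$ solve the differential equations in \eqref{eq:system} with $G=0$. If $\vartheta=0$ on $(0,T)\times\Omega_0$, then $U=0$ for $\tau_1+\tau_2<t<T-\tau_1-\tau_2$.
\end{proposition}

\begin{proof}
On $(0,T)\times\Omega_0$ we have $\partial_xq=0$ and $m\partial_tq+q=0$. As $m$ is not constant, $q=0$ there.

Let $\zeta\in\mathrm C_{\mathrm c}^\infty(0,T)$ equal $1$ on $[\varepsilon,T-\varepsilon]$. Then $\widehat{\zeta U}$ vanishes at $x_0$ and solves \eqref{eq:ode}, where $f$ is the transform of $\zeta'M_0U$. Split this source into its parts near $t=0$ and near $t=T$. By variation of constants and Lemma~\ref{lem:growth}, $\widehat{\zeta U}=K_1+\e^{-Tz}K_2$ on $(-\ell,x_0)$, with entire functions
\[
K_1,K_2\lesssim\exp\bigl((\tau_1+\tau_2+\varepsilon)|\Real z|+C|z|^{1/2}\bigr).
\]
Convolve $\zeta U$ with a mollifier of Gevrey order $3/2$ supported in $[-\varepsilon,\varepsilon]$. Its transform is $O(\exp(\varepsilon|\Real z|-c|z|^{2/3}))$ for some $c>0$. By the Paley--Wiener theorem, the convolution is supported within distance $\tau_1+\tau_2+2\varepsilon$ of $\{0,T\}$. Let the mollifier tend to $\delta_0$, and then let $\varepsilon\to0$.
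\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
Let $0<T<T_*$ and $k\in\N$. Then some $U_0\in\mathrm C^k_{\mathrm c}(\Omega)^2$ cannot be steered to zero in time $T$.
\end{proposition}

\begin{proof}
Increasing $T$, we may assume that $s\coloneqq T-\tau_1-\tau_2\geq0$. The hypothesis then says that $s<\tau_1+\tau_2$ or $s<(2N-1)\tau_1$.

Suppose that a real $U_0$ with compact support in $(-\ell,x_0)\setminus\{0\}$ is steered to zero in time $T$. By Lemma~\ref{lem:rest} and by taking real parts, we may assume that $U$ is real and supported in $[0,T]$. Then $\widehat U$ is entire, and it solves \eqref{eq:ode} on $(-\ell,x_0)$ with $f\coloneqq M_0U_0$ and $\widehat q(z,-\ell)=0$. The equation and Sobolev's inequality give
\begin{equation}\label{eq:Ubound}
\sup_{-\ell\leq x\leq x_0}|\widehat U(z,x)|\lesssim(1+|z|)\,\e^{T\max\{0,-\Real z\}}.
\end{equation}
In particular, $\widehat h(z)\coloneqq\widehat\vartheta(z,-\ell)$ is entire and of exponential type. By \eqref{eq:green},
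\begin{equation}\label{eq:trace}
\widehat h\,\Psi_2^\pm(-\ell)=(f\,|\,\Psi^\pm)+[\widehat U,\Psi^\pm](x_0).
\end{equation}

\emph{Step 1: a bound in the left half-plane.} Let $2\pi/3\leq\arg z\leq3\pi/4$ and let $|z|$ be large. Then $c^-_{\mathrm{out}}\psi_1^+(z,\ell)$ is the dominant term of $\Psi_2^-(-\ell)$, so
\[
|\Psi_2^-(-\ell)|\geq\exp(\tau_1|\Real z|-C|z|^{1/2}).
\]
By Lemma~\ref{lem:psi}(i), $\Psi^-(x_0)\lesssim\e^{-\tau_2|\Real z|}$. Using that lemma for $x>0$, and Lemma~\ref{lem:growth} with $y=0$ for $x<0$, we also find $(f\,|\,\Psi^-)\lesssim\exp(\tau_1|\Real z|+C|z|^{1/2})$. Hence \eqref{eq:Ubound} and \eqref{eq:trace} imply
\begin{equation}\label{eq:left}
\widehat h(z)\lesssim\exp(s|\Real z|+C|z|^{1/2})\qquad(2\pi/3\leq\arg z\leq3\pi/4).
\end{equation}

\emph{Step 2: the case $s<\tau_1+\tau_2$.} Choose $0<y<y'<x_0$ with $\tau(y)>s$. Let $U_0\coloneqq(\vartheta_0,0)$, where $0\neq\vartheta_0\in\mathrm C^\infty_{\mathrm c}(y,y')$ is nonnegative. On the ray $\arg z=\pi/4$ we have $\rho\to0$. So \eqref{eq:trace} for $\Psi^+$, together with \eqref{eq:rho}, gives
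\[
\widehat h(z)\lesssim\exp(-\tau(y)\Real z+C|z|^{1/2})
\]
on that ray. By conjugation the same holds for $\arg z=-\pi/4$. In view of \eqref{eq:left} and \ref{C2}, we get $\widehat h=0$.

Thus $(f\,|\,\Psi^+)=-[\widehat U,\Psi^+](x_0)$. For large $z>0$, the right-hand side is $O(z\e^{-\tau_2z})$. The function $\Psi_1^+$ is then real and has no zero on $[y,y']$, so the left-hand side is $\gtrsim\e^{-(\tau(y')-\tau_1)z}$. This is a contradiction, because $\tau(y')-\tau_1<\tau_2$.

\emph{Step 3: the case $s<(2N-1)\tau_1$.} Choose an integer $0\leq j<N$ and $y\in(-\ell,0)$ with
\begin{equation}\label{eq:choice}
s<2j\tau_1+\tau(y).
\end{equation}
Let $U_0(x)\coloneqq\bigl((y-x)_+^{k+1}\varphi(x),0\bigr)$, where $\varphi\in\mathrm C_{\mathrm c}^\infty(-\ell,0)$ is real and $\varphi(y)=1$. Put $e_0\coloneqq(f\,|\,V^-)$ and $e_1\coloneqq-(f\,|\,V^+)$. We claim that, for $R$ large,
\begin{equation}\label{eq:e}
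e_0\asymp z^{-k-2}\e^{-\tau(y)z},\qquad e_1\lesssim1\qquad(z\in\Sigma).
\end{equation}
The bound for $e_1$ follows from \eqref{eq:V}, since $\Real z\leq1$ on $\Sigma$. For $e_0$, let $\mathcal AW\coloneqq-(W_2',(W_1'+W_2)/m)$, and let $J(W)\coloneqq\int_{-\ell}^y(W_1V_1^--mW_2V_2^-)\dd x$. If $W$ is smooth on $[-\ell,y]$ and vanishes near $-\ell$, integration by parts gives
\[
zJ(W)=-[W,V^-](y)+J(\mathcal AW).
\]
We apply this $k+3$ times to $e_0=J(U_0)$. The left limit of $\mathcal A^iU_0$ at $y$ is zero for $i\leq k$. For $i=k+1$ it is a nonzero multiple of $(1,0)$ or of $(0,1)$. By \eqref{eq:V}, $V^-\lesssim\e^{-\tau(y)z}$ on $[-\ell,y]$ for $z\in\Sigma$, and both components of $V^-(y)$ have exactly this size. This proves \eqref{eq:e}.

With $H_j$ from \eqref{eq:series}, consider
\[
E\coloneqq\frac{\widehat h-H_j}{\rho^je_0}.
\]
By \eqref{eq:rho} and \eqref{eq:e}, $E$ is holomorphic and of exponential type on $\Sigma$. On the vertical edge, \eqref{eq:trace}, \eqref{eq:V} and \eqref{eq:series} give
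\[
E=\frac{\rho\,(e_0+e_1)}{(1-\rho)e_0}+\frac{[\widehat U,\Psi^+](x_0)}{\rho^j\Delta\,e_0}.
\]
There $e_0$, $1/e_0$, $e_1$ and $[\widehat U,\Psi^+](x_0)$ are polynomially bounded. Since $j<N$, Lemma~\ref{lem:line} shows that $E\to0$ along the vertical edge.

On the slanted edge,
\[
|\rho^je_0|=\exp\bigl((2j\tau_1+\tau(y))|\Real z|+O(|z|^{1/2})\bigr).
\]
All other terms of $H_j$ are exponentially smaller. So is $\widehat h$, by \eqref{eq:left} and \eqref{eq:choice}. Hence $E\to-1$ along the slanted edge. This contradicts \ref{C1}.
\end{proof}

\subsection{The Upper Bound}

We first show that a control in the second equation can be traded for one in the first.

\begin{lemma}\label{lem:onecomp}
Let $Q\coloneqq(0,T)\times\Omega_0$. The map $(\vartheta,q)\mapsto m\partial_tq+q+\partial_x\vartheta$ from $\sH_0^1(Q)^2$ to $\Lt(Q)$ is onto.
\end{lemma}

\begin{proof}
The function $m$ is smooth and positive on $\overline{\Omega_0}$. Without the term $q$, the map is the divergence of $(mq,\vartheta)$. Its range then consists of the functions of mean zero, by Bogovski\u{\i}'s theorem \cite[Section~III.3]{Galdi}. The term $q$ is a compact perturbation, so our map has closed range. If $v$ is orthogonal to the range, then $\partial_xv=0$ and $m\partial_tv=v$. As $m$ is not constant, $v=0$.
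\end{proof}

\begin{proposition}\label{prop:upper}
If $T>T_*$, then \eqref{eq:system} is pointwise null-controllable in time $T$.
\end{proposition}

\begin{proof}
Here $N<\infty$. Choose $\varepsilon>0$ small and $x_1\in(x_0,L)$ close to $x_0$, such that the times
\[
t_0\coloneqq(2N-1)\tau_1+3\varepsilon,\qquad t_1\coloneqq\max\{t_0+\varepsilon,\tau(x_1)\}
\]
satisfy $t_1+\varepsilon+\tau(x_1)\leq T$.

\emph{Step 1: reduction to a source.} We may assume that $U_0$ is real. Let $U^{\mathrm{free}}\coloneqq S_1(\delta_0M_0U_0)$. Let $\zeta$ be smooth and real, equal to $1$ for $t\leq\varepsilon/2$ and to $0$ for $t\geq\varepsilon$. Then $\zeta U^{\mathrm{free}}$ has initial value $U_0$ and source $\zeta'M_0U^{\mathrm{free}}$. Put
\[
F\coloneqq-\mathbf 1_{(-\ell,x_0)}\,\zeta'M_0U^{\mathrm{free}}.
\]
This is a real $\Lt$-function supported in $[0,\varepsilon]\times[-\ell,x_0]$.

It suffices to find $g\in\Lt(Q)^2$ such that $S_1(F+g)$ is supported in $[0,T]$. Indeed, $\zeta U^{\mathrm{free}}+S_1(F+g)$ then has initial value $U_0$, vanishes after $T$, and has a source in $\Lt(Q)^2$. By Lemma~\ref{lem:onecomp}, subtracting an element of $\sH^1_0(Q)^2$ removes the second component of that source. What remains has the form $BG$.

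\emph{Step 2: the outgoing solution.} Let $K(z,\cdot)$ solve \eqref{eq:ode} with $f=\widehat F(z)$ and $K(z,-\ell)=0$. For $\Real z>0$ define
\[
\widehat h\coloneqq(\widehat F\,|\,\Psi^+)/\Delta,\qquad\widehat W\coloneqq\widehat h\,\Phi+K.
\]
By \eqref{eq:green}, $\widehat W$ is a multiple of $\Psi^+$ on $[x_0,\infty)$. Integrating \eqref{eq:energy} over $(-\ell,\infty)$ therefore gives $\|\widehat W(z)\|_{\Lt(-\ell,\infty)}\leq\|\widehat F(z)\|$ for $\Real z\geq1$. So $\widehat W$ is the transform of a function $W\in\Lt_1(\R,\HH)$ supported in $[0,\infty)$.

By the equation, $\widehat h=\widehat W_1(\cdot,-\ell)$ is polynomially bounded for $\Real z\geq1$. The second part of Lemma~\ref{lem:growth}, applied on $[-\ell,-\ell/2]$, gives
\begin{equation}\label{eq:hbound}
|\widehat h(z)|\lesssim\|\widehat W(z)\|_{\Lt(-\ell,-\ell/2)}+\|\widehat F(z)\|\lesssim\|\widehat F(z)\|\qquad(\Real z=1).
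\end{equation}
Hence $\widehat h$ is the transform of a real $h\in\Lt_1(\R)$ supported in $[0,\infty)$.

\emph{Step 3: the trace is regular after time $t_1$.} Let
\[
\GG\coloneqq\{u\in\Lt_1(\R):w\,\widehat u(1+\iu\,\cdot)\in\Lt(\R)\}.
\]
Choose a real $\chi$ with $\chi=0$ on $(-\infty,t_1]$, $\chi=1$ on $[t_1+\varepsilon,\infty)$, and $\sup|\chi^{(k)}|\leq C^{k+1}k!^2$ for all $k$. We claim that $\chi h\in\GG$.

First, multiplication by $\chi$ preserves $\GG$. To see this, split $\chi$ by a smooth frequency cutoff. One part is bounded and has spectrum in $[-1,1]$. It preserves $\GG$ because $w$ changes by a bounded factor on intervals of fixed length. The other part has a Fourier transform that is $O(\exp(-c|\lambda|^{1/2}))$ for some $c>0$. It preserves $\GG$ by Young's inequality, since $w(\lambda+\lambda')\leq w(\lambda)w(\lambda')$ and $\gamma_1,\gamma_2<1/2$.

Fix $\delta\in(0,\min\{\ell,x_0\})$ with $|\tau(\pm\delta)-\tau_1|\leq\varepsilon$. By linearity, we may prove the claim separately for sources supported in $[-\ell,-\delta]$, in $[-\delta,\delta]$ and in $[\delta,x_0]$. In the last case, Lemmas~\ref{lem:psi}(i) and \ref{lem:line}(ii) give $w\widehat h\lesssim\|\widehat F\|$ on $\Real z=1$, so already $h\in\GG$.

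In the other two cases we have $\widehat h=(e_0+\rho e_1)/(1-\rho)$ on the vertical edge of $\Sigma$, where
\begin{align*}
e_0&\coloneqq(\widehat F\,|\,V^-),&e_1&\coloneqq-(\widehat F\,|\,V^+)&&\text{for sources in }[-\ell,-\delta],\\
e_0&\coloneqq(\widehat F\,|\,\Psi^+)/\Delta_0,&e_1&\coloneqq0&&\text{for sources in }[-\delta,\delta].
\end{align*}
By \eqref{eq:V} and \eqref{eq:hbound}, respectively, $e_0,e_1\lesssim\|\widehat F(z)\|$ on the vertical edge. By \eqref{eq:rho}, \eqref{eq:V} and Lemma~\ref{lem:growth},
\[
e_0,e_1\lesssim\exp\bigl((\tau_1+2\varepsilon)|\Real z|+C|z|^{1/2}\bigr)\qquad(z\in\Sigma).
\]
Let $H\coloneqq H_{N-1}$. By \eqref{eq:series} and Lemma~\ref{lem:line}(i), $w(\widehat h-H)$ is square integrable on the vertical edge. Let $u\in\Lt_1(\R)$ be the function whose transform equals $H$ on that edge and $0$ on the rest of $\Real z=1$. As $h$ is real, $h-2\Real u\in\GG$. It remains to show that $\chi u\in\GG$.

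The function $\e^{t_0z}H$ is bounded on both edges of $\Sigma$, and hence on $\Sigma$ by \ref{C1}. For $t>t_0$ we may therefore move the inversion integral for $u(t)$ to the slanted edge. (To justify this, divide $H$ by $z^2$, move the contour, and differentiate twice.) For $t\geq t_0+\varepsilon$ we obtain
\[
|\partial_t^k(\e^{-t}u(t))|\leq C\int_0^\infty(R+r)^k\,\e^{-r(t-t_0)/\sqrt2}\dd r\leq\frac{C^{k+1}k!}{t-t_0}.
\]
By Leibniz' rule, $\|\partial_t^k(\e^{-t}\chi u)\|_{\Lt(\R)}\leq C^{k+1}k!^2$ for all $k$. So $\exp(c|\lambda|^{1/2})\widehat{\chi u}(1+\iu\lambda)$ is square integrable for some $c>0$. Thus $\chi u\in\GG$, and the claim follows.

\emph{Step 4: cancelling the tail.} By Step 3 and Lemma~\ref{lem:line}(ii), $\widehat{\chi h}\,\Phi$ is the transform of some $W^{\mathrm{tail}}\in\Lt_1(\R,\Lt(-\ell,x_1)^2)$. By Lemmas~\ref{lem:growth} and \ref{lem:PW}(i), it is supported in $[t_1-\tau(x_1),\infty)\subseteq[0,\infty)$.

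On $(-\ell,x_1)$, the difference $Z\coloneqq W-W^{\mathrm{tail}}$ has the transform
\[
\widehat Z=\widehat{(1-\chi)h}\,\Phi+K.
\]
The function $(1-\chi)h$ is supported in $[0,t_1+\varepsilon]$. So $\widehat Z$ is entire and, by Lemma~\ref{lem:growth}, $\widehat Z\lesssim\exp(T|\Real z|+C|z|^{1/2})$. By Lemma~\ref{lem:PW}(ii), $Z$ is supported in $[0,T]$.

On $(-\ell,x_1)$, the function $Z$ solves the equation with source $F$ and satisfies the boundary condition at $-\ell$. Take a smooth $\varphi$ with $\varphi=1$ on $[-\ell,x_0]$ and $\varphi=0$ near $[x_1,L]$. Then $\varphi Z=S_1(F+g)$ with $g\coloneqq\varphi'(Z_2,Z_1)\in\Lt(Q)^2$, as required in Step 1.
\end{proof}

\subsection{The Minimal Time}

\begin{theorem}\label{thm:main}
Let $\Omega=(-\ell,L)$ and $\Omega_0=(x_0,L)$ with $-\ell<0<x_0<L$. Let $m$ be given by \eqref{eq:m}, with $\beta_1,\beta_2>2$, and let $T_*\in(0,\infty]$ be given by \eqref{eq:Tstar} and \eqref{eq:N}.
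\begin{enumerate}[label=\normalfont(\roman*)]
\item For $T>T_*$, system \eqref{eq:system} is pointwise null-controllable in time $T$.
\item For $0<T<T_*$ it is not. For every $k\in\N$, some $U_0\in\mathrm C^k_{\mathrm c}(\Omega)^2$ cannot be steered to zero in time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:lower} and \ref{prop:upper}.
\end{proof}

Suppose that $2(N-1)\tau_1>\tau_2$. Then any observability inequality that answers \cite[Open Problem~4.10]{BS} fails for \eqref{eq:system} on the nonempty interval $2(\tau_1+\tau_2)<T<T_*$. By Proposition~\ref{prop:uc}, unique continuation holds throughout that interval.

\begin{example}
Let $\Omega=(-1,1)$ and $x_0\in(0,1)$.
\begin{itemize}
\item \emph{Polynomial coefficients.} For $m=|x|^\beta$ with $\beta>2$, we have $N\geq2$ and $\tau_2<\tau_1=2/(\beta+2)$. Hence
\[
T_*=\frac2{\beta+2}\Bigl(2\Bigl\lceil\frac1{\sin(\pi/\beta)}\Bigr\rceil+x_0^{1+\beta/2}\Bigr).
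\]
The coefficients $x^4$, $x^6$, $x^8$ and $x^{10}$ require $2$, $2$, $3$ and $4$ round trips, respectively.

\item \emph{The limit to the heat equation.} As $\beta\to\infty$ in the preceding item, $M_0$ converges strongly to $\operatorname{diag}(1,0)$. By the resolvent identity and dominated convergence, $S_\nu$ converges strongly to the solution operator of the heat equation. That equation is null-controllable in every time, and $2(\tau_1+\tau_2)\to0$. Nevertheless,
\[
\lim_{\beta\to\infty}T_*=\frac4\pi.
\]

\item \emph{Instability.} Fix $\beta>2$, and let $m_\varepsilon\coloneqq|x|^\beta$ for $x\leq0$ and $m_\varepsilon\coloneqq x^{\beta+\varepsilon}$ for $x\geq0$. As $\varepsilon\to0+$, we have $m_\varepsilon\to m_0$ in $\mathrm C^k(\overline\Omega)$ for every integer $k<\beta$. The minimal time is finite for $\varepsilon=0$ and infinite for every $\varepsilon>0$.
\end{itemize}
\end{example}

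Our arguments do not decide the case $T=T_*$, and they use the exact form of $m$. This leaves the following questions.

\begin{openproblem}
Is \eqref{eq:system} pointwise null-controllable in time $T_*$ when $T_*<\infty$? Which regularity of $m$ away from the origin is needed for \eqref{eq:Tstar} to remain the minimal time if \eqref{eq:m} holds only near the origin and $m$ is positive elsewhere?
\end{openproblem}

\end{document}
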